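# THE SHARP ORDER OF THE MODULUS OF CONTINUITY FOR POSITIVE SUPER-RESOLUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how much noise can be amplified when a separated non-negative signal on a grid of size $N$ is estimated from its $n$ lowest frequencies using only positivity. For separation $4/(n-1)$ and $n>256$, Qiao and Pal bounded the Modulus of Continuity (MC) by $O(n\,\mathrm{SRF}^{5/2})$, where $\mathrm{SRF}=N/n$. We treat every separation above the critical value $2/(n+1)$. If $\delta$ is the relative margin above this value, we prove that
$$MC\leqslant C\,\mathrm{SRF}^{5/2}\,\delta^{-2}\log^{-3/2}(e/\delta)$$
with an absolute constant $C$. We also prove a matching lower bound, logarithm included, whenever the separation is at least $2/(n-1)$ and $\mathrm{SRF}\geqslant\log(1/\delta)$. In particular, the exact order in the setting of Qiao and Pal is $\mathrm{SRF}^{5/2}$.

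***Index Terms*—** Super-resolution, Modulus of Continuity, Positivity, Critical Separation, Dual Polynomials.

## 1. INTRODUCTION

An imaging device with a finite aperture records only the low frequencies of a scene. Super-resolution seeks to restore the remaining frequencies from prior knowledge. In microscopy and astronomy, the natural prior is that the scene consists of point sources with non-negative intensities.

Donoho [1] quantified the stability of this problem through the Modulus of Continuity. Guarantees for convex recovery of separated sources were then obtained from dual polynomials in [2, 3]. Extremal functions have given stability estimates when both of the signals being compared are separated [4, 5], as well as separation conditions under which the Fisher information is well conditioned [6, 7].

For positive sources, noiseless recovery needs only sparsity [8, 9]. Morgenshtern and Candès [10] proved that noise is amplified by $O(\mathrm{SRF}^2)$ in the $l_1$ norm at separation $3.74/(n-1)$, and they also treated clusters. Later work covers arbitrarily fine grids [11], general kernels [12] and near-colliding sources [13]. Qiao and Pal [14] gave an $l_2$ bound that applies to every non-negative estimate consistent with the data. Morgenshtern [11, Sec. 2.2.5] anticipated a trade-off between the separation and the stability constant, but left its form open.

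In this paper, we determine that trade-off for the modulus of [14]. We remove a factor $n$ from the bound of [14] and extend it to all separations for which the modulus is finite. We then identify the rate at which the modulus blows up near the critical separation. The upper bound comes from averaging a family of polynomials that vanish on the support. The lower bound comes from an explicit signal whose support has many carefully sized gaps.

## 2. PROBLEM FORMULATION

Let $N$ be even and $n$ odd, with $3\leqslant n<N$. Put $K=(n+1)/2$ and $\mathrm{SRF}=N/n$. The measurements are
$$\mathbf y=\mathbf Q\mathbf x^\star+\mathbf w,\qquad \mathbf x^\star\in\mathbb R_+^N,\tag{1}$$
where $\mathbf Q$ is the orthogonal projection onto the DFT frequencies $|k|<K$. Writing $e(t)=e^{2\pi it}$, we have
$$\|\mathbf Q\mathbf h\|_2^2=\frac1N\sum_{|k|<K}|\hat h_k|^2,\qquad \hat h_k=\sum_{l=0}^{N-1}h_l\,e(-kl/N).$$
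We denote by $\rho$ the wrap-around distance on $\mathbb T=\mathbb R/\mathbb Z$. All constants implied by $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ are absolute. We ask:

**(Q):** *How large can the error of a non-negative estimate that fits the data be, as a function of $N$, $n$ and the separation of $\mathbf x^\star$?*

### 2.1. Modulus of Continuity and the Known Bound

**Definition 1.** *For an integer $d\geqslant1$, a set of indices is $d$-separated if $\rho(k/N,l/N)\geqslant d/N$ for all distinct $k,l$ in it. The class $\Delta_d^+$ consists of the vectors in $\mathbb R_+^N$ with $d$-separated support. Its margin is*
$$\delta\triangleq1-\frac{N}{Kd}=1-\frac{2/(n+1)}{d/N}.$$

**Definition 2.** *With a zero denominator giving the value $\infty$, let*
$$MC_d\triangleq MC(\mathbf Q,\Delta_d^+,\mathbb R^N_+,2)=\sup_{\substack{\mathbf x^\star\in\Delta_d^+,\ \mathbf x^\#\in\mathbb R_+^N\\ \mathbf x^\#\ne\mathbf x^\star}}\frac{\|\mathbf x^\#-\mathbf x^\star\|_2}{\|\mathbf Q(\mathbf x^\#-\mathbf x^\star)\|_2}.$$

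Suppose that $\mathbf x^\star\in\Delta_d^+$ and $\|\mathbf w\|_2\leqslant\epsilon$. An estimate $\mathbf x^\#\geqslant\mathbf 0$ is called admissible if $\|\mathbf y-\mathbf Q\mathbf x^\#\|_2\leqslant\epsilon$. By the triangle inequality, every admissible estimate obeys
$$\|\mathbf x^\#-\mathbf x^\star\|_2\leqslant2\epsilon\,MC_d.\tag{2}$$
The class $\Delta^+_{sep}$ of [14] corresponds to $d=\lceil4N/(n-1)\rceil$. The main result of that paper has the following order.

**Theorem 1.** *[14, Theorem 2] If $n>256$ and $d=\lceil4N/(n-1)\rceil$, then*
$$MC_d\lesssim\sqrt{n(N-n+1)}\;\mathrm{SRF}^2.\tag{3}$$

## 3. SHARP BOUND ON THE MODULUS OF CONTINUITY AND APPLICATIONS

We use two tools. The first is the two-sided large sieve inequality.

**Lemma 1.** *([15]; see also [4, Theorem 3.2]) If $\mathbf h$ has $d$-separated support, then*
$$\Big(\frac nN-\frac1d\Big)\|\mathbf h\|_2^2\leqslant\|\mathbf Q\mathbf h\|_2^2\leqslant\Big(\frac nN+\frac1d\Big)\|\mathbf h\|_2^2.$$

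The second is a new polynomial, whose squared modulus will serve as a non-negative dual certificate in the sense of [8, 9, 10]. Its construction draws on three classical ideas. Placing zeros by rounding a distribution function is standard in Beurling–Malliavin theory [16]. Averaging over the rounding offset is analogous to Aleksandrov's averaging of Clark measures, and the last step is Kolmogorov's weak-type argument; see [17] for both.

**Theorem 2.** *Let $L\geqslant4$ and $1\leqslant b\leqslant3L$ be integers. Let the points of $\Theta\subset\mathbb T$ be at mutual distance at least $1/L$, and let $t_0\in\mathbb T$. Put*
$$R=3L/b,\qquad\Gamma=R/\log(eR),\qquad\tau(t)=1+b\rho(t,t_0).$$
*There is a polynomial $F$ of degree at most $L$ that vanishes at $e(\theta)$ for every $\theta\in\Theta$ and satisfies*
$$|F(e(t))|\gtrsim\min\{1,L\rho(t,\Theta)\}\quad\text{for all }t\in\mathbb T,\tag{4}$$
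$$\int_{\mathbb T}|F(e(t))|^4\,\tau(t)^{-10}\,dt\lesssim\Gamma^3/b.\tag{5}$$

*Proof.* **Step 1: Completing the zero set.** The arcs $I_\theta$ of length $1/L$ centred at $\theta\in\Theta$ have disjoint interiors. Let $\mu$ be $L$ times Lebesgue measure on the complement of their union. Its mass is the integer $J=L-|\Theta|$. Put $\varphi(t)=\mu([0,t])$ and
$$\psi_c(t)=\{\varphi(t)-c\}-\tfrac12,\qquad0\leqslant c<1,$$
where $\{\cdot\}$ is the fractional part. For fixed $t$ and uniformly distributed $c$, the value $\psi_c(t)$ is uniform on $[-\frac12,\frac12)$.

Apart from finitely many $c$, which we ignore, $\varphi-c$ is an integer on a set $T_c\subset\mathbb T$ of exactly $J$ points. The distributional derivative of $\psi_c$ on $\mathbb T$ is $\mu$ minus the counting measure of $T_c$.

For real $\psi$ with $|\psi|\leqslant\frac12$, and for $|z|<1$, define
$$H[\psi](z)=\exp\Big(i\pi\int_{\mathbb T}\frac{e(t)+z}{e(t)-z}\,\psi(t)\,dt\Big).$$
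Its argument is $\pi\int P_z\psi$, where $P_z$ is the Poisson kernel. Hence $\operatorname{Re}H[\psi]\geqslant0$. Set $H_c=H[\psi_c]$ and
$$V(z)=\exp\int\log(1-ze(-t))\,d\mu(t),\qquad U(z)=V(z)\prod_{\theta\in\Theta}(1-ze(-\theta)).$$
Since $\mu$ has bounded density, $V$ is continuous and zero-free on the closed disc. We integrate by parts, using
$$\partial_t\log(1-ze(-t))=i\pi\Big(\frac{e(t)+z}{e(t)-z}-1\Big).$$
This gives, for a constant $\omega_c$ of modulus one,
$$U(z)H_c(z)=\omega_c\prod_{\theta\in\Theta\cup T_c}(1-ze(-\theta))\triangleq G_c(z).\tag{6}$$
Each $G_c$ has degree $L$. With $w=e^{-1/b}e(t_0)$, define
$$A(z)=\int_0^1\frac{H_c(z)}{|H_c(w)|}\,dc,\qquad F(z)=U(z)A(z)=\int_0^1\frac{G_c(z)}{|H_c(w)|}\,dc.$$
The weights $1/|H_c(w)|$ are bounded in $c$. Thus $F$ is a polynomial of degree at most $L$ with the required zeros. Moreover $|A(w)|\leqslant1$, and $A$ is continuous on the closed disc because it is a polynomial divided by $V$.

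**Step 2: The size of $U$.** The function $g(t)=\log|2\sin\pi t|$ has mean zero. Therefore
$$\log|U(e(t))|=\sum_{\theta\in\Theta}\Big(g(t-\theta)-L\int_{I_\theta}g(t-u)\,du\Big).$$
We have $|g''(t)|\lesssim\rho(t,0)^{-2}$. By Taylor's formula, a term with $\rho(t,\theta)\geqslant1/L$ is $O((L\rho(t,\theta))^{-2})$. By separation, these terms sum to $O(1)$.

At most two terms remain. Since $g(t)=\log\rho(t,0)+O(1)$, each equals $\log(L\rho(t,\theta))+O(1)$, and at most one has $\rho(t,\theta)<1/(2L)$. Hence
$$|U(e(t))|\asymp\min\{1,L\rho(t,\Theta)\}.\tag{7}$$
By the maximum principle, $|U|\lesssim1$ on the closed disc.

**Step 3: The lower bound.** Let $|z|<1$. Since $\int_0^1\psi_c(t)\,dc=0$, we have $\int_0^1\log|H_c(z)|\,dc=0$, and the same holds at $w$. Jensen's inequality, applied first to $\log$ and then to the concave function $\log\cos$, gives
$$\log\operatorname{Re}A(z)\geqslant\int_0^1\log\cos\Big(\pi\int P_z\psi_c\Big)dc\geqslant\int_{-1/2}^{1/2}\log\cos(\pi u)\,du=-\log2.$$
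So $|F|\geqslant|U|/2$ in the disc, and by continuity on the circle. With (7), this proves (4).

**Step 4: The logarithmic gain.** Fix $t$ and let $z=e^{-1/L}e(t)$. By the definition of $H[\psi]$, there is a real function $\kappa$ of mean zero, depending only on $z$ and $w$, such that
$$\log\big|H[\psi](z)/H[\psi](w)\big|=\int\kappa\psi.$$
Put $\Lambda=\frac12\int|\kappa|$. We may assume $\Lambda>0$, since (9) below is otherwise trivial.

The function $H=H[\frac12\operatorname{sgn}\kappa]$ has positive real part and satisfies $|H(z)/H(w)|=e^\Lambda$. The Schwarz–Pick lemma gives $|H(z)-H(w)|\leqslant r|H(z)+\overline{H(w)}|$, where $r=|z-w|/|1-\bar wz|$. Consequently
$$e^\Lambda\leqslant\frac{1+r}{1-r}\leqslant\frac{4|1-\bar wz|^2}{(1-|w|^2)(1-|z|^2)}\lesssim R\,\tau(t)^2,\tag{8}$$
where we used $|1-\bar wz|\lesssim\tau(t)/b$.

Let $\sigma_\pm$ be the probability measures with densities $\max(\pm\kappa,0)/\Lambda$. By Jensen's inequality,
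$$\Big|\frac{H_c(z)}{H_c(w)}\Big|\leqslant\iint e^{\Lambda(\psi_c(u)-\psi_c(v))}\,d\sigma_+(u)\,d\sigma_-(v).$$
Fix $u,v$ and put $\beta=1-\{\varphi(u)-\varphi(v)\}\in(0,1]$. The difference $\psi_c(u)-\psi_c(v)$ equals $1-\beta$ for a set of $c$ of measure $\beta$, and equals $-\beta$ for all other $c$. Also,
$$\beta e^{-\beta\Lambda}\leqslant\frac{\beta}{1+\beta\Lambda}\leqslant\frac1{1+\Lambda}.$$
Integrating in $c$ therefore yields
$$\int_0^1\Big|\frac{H_c(z)}{H_c(w)}\Big|\,dc\leqslant1+\frac{e^\Lambda}{1+\Lambda}\lesssim\Gamma\tau(t)^2.\tag{9}$$
The last step uses (8) and the fact that $x/(1+\log x)$ increases for $x\geqslant1$.

For $|\zeta|=1$ and $0<x<1$, we have $|1-x\zeta|^2\geqslant x|1-\zeta|^2$. Applied to each factor in (6), this gives $|G_c(e(t))|\leqslant\sqrt e\,|G_c(z)|\lesssim|H_c(z)|$. Hence
$$|F(e(t))|\lesssim\Gamma\tau(t)^2.\tag{10}$$

**Step 5: The fourth moment.** For $\lambda>0$, consider the harmonic function $\operatorname{Re}\frac{A}{A+\lambda}$. It is non-negative, it is at least $\frac12$ where $|A|\geqslant\lambda$, and it is at most $1/\lambda$ at $w$. So the set $\{t:|A(e(t))|\geqslant\lambda\}$ has measure at most $2/\lambda$ with respect to $P_w\,dt$.

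Now $P_w\gtrsim b\tau^{-2}$, while (7) and (10) give $|F|\tau^{-2}\lesssim\min\{|A|,\Gamma\}$ on the circle. It follows that
$$b\int|F|^4\tau^{-10}\lesssim\int\min\{|A|,\Gamma\}^4P_w\leqslant\int_0^\Gamma4\lambda^3\cdot\frac2\lambda\,d\lambda\lesssim\Gamma^3.\qquad\square$$

We can now state the main result. Write
$$\Phi(\delta)\triangleq\frac{1}{\delta^{2}\log^{3/2}(e/\delta)}.$$

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ with the following properties.*

*(a) If $d/N>2/(n+1)$, then $MC_d\leqslant C_1\,\mathrm{SRF}^{5/2}\,\Phi(\delta)$.*

*(b) If $d/N\geqslant2/(n-1)$ and $\mathrm{SRF}\geqslant\log(1/\delta)$, then $MC_d\geqslant C_2\,\mathrm{SRF}^{5/2}\,\Phi(\delta)$.*

*(c) If $d/N\leqslant2/(n+1)$, then $MC_d=\infty$.*

In (b) we have $\delta\geqslant1/K$, so the condition on SRF holds whenever $N\geqslant n\log n$. Part (c) is the familiar counting obstruction (cf. [10, Sec. 2.1]), included to show that the range in (a) is maximal. Parts (b) and (c) are proved in Section 4.

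*Proof of (a).* **Reductions.** Let $d_0=\lceil2N/K\rceil\leqslant\min\{N,3N/K\}$. For $d\geqslant d_0$ we have $MC_d\leqslant MC_{d_0}$ and $\delta\geqslant\frac12$, so that $\Phi(\delta)\asymp1$. We may thus assume $d\leqslant d_0$.

Next, repeat both signals periodically $d$ times and replace $(N,K)$ by $(Nd,Kd)$. The new DFT is supported on multiples of $d$, so both squared norms in Definition 2 are multiplied by $d$. The true signal remains $d$-separated, and $\delta$ and $N/K$ are unchanged. We may therefore assume that $L=N/d$ is an integer, with
$$L\geqslant\max\{4,K/3\},\qquad d\asymp\mathrm{SRF}.$$
Then $m=K-L=\delta K$ is a positive integer. Put $b=\lceil m/3\rceil\leqslant K$.

**Certificates.** The normalized Fejér kernel
$$W_b(t)=\Big(\frac{\sin\pi bt}{b\sin\pi t}\Big)^2$$
has degree $b-1$ and satisfies
$$W_b(t)\lesssim(1+b\rho(t,0))^{-2},\qquad W_b(t)\gtrsim1\ \text{ for }|t|\leqslant\tfrac1{2b},\qquad\sum_{j=0}^{b-1}W_b(t-j/b)=1.\tag{11}$$
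Let $S$ be a $d$-separated set containing the support of $\mathbf x^\star$. For $0\leqslant j<b$, let $F_j$ be given by Theorem 2 with $\Theta=S/N$ and $t_0=j/b$. Since $R\leqslant9/\delta$, we have $\Gamma\lesssim1/(\delta\log(e/\delta))$. The trigonometric polynomial
$$q_j(t)=|F_j(e(t))|^2\,W_b(t-j/b)^3$$
is non-negative and vanishes on $\Theta$. Its degree is at most $L+3(b-1)\leqslant K-1$.

**Error off the support.** Write $\mathbf h=\mathbf x^\#-\mathbf x^\star=\mathbf h'+\mathbf h''$, where $\mathbf h''$ is the restriction of $\mathbf h$ to $S$. Then $\mathbf h'\geqslant\mathbf 0$. Let $a_j$ be the sum of $h'_l$ over those $l$ with $l/N-j/b\in[-\frac1{2b},\frac1{2b})$ modulo 1.

The real function $f(t)=\sum_{|k|<K}\hat h_ke(kt)$ satisfies $\int f^2=N\|\mathbf Q\mathbf h\|_2^2$. For $l\notin S$ we have $L\rho(l/N,\Theta)\geqslant1/d$. So (4) and (11) give
$$d^{-2}a_j\lesssim\sum_lh_l\,q_j(l/N)=\int q_jf.$$
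By the Cauchy–Schwarz inequality and (5),
$$a_j^2\lesssim d^4\int|F_j(e(t))|^4W_b(t-\tfrac jb)^5dt\int W_b(t-\tfrac jb)f(t)^2dt\lesssim\frac{d^4\Gamma^3}{b}\int W_b(t-\tfrac jb)f(t)^2dt.$$
We sum over $j$ and use (11) together with $N/b\lesssim\mathrm{SRF}/\delta$. This gives
$$\|\mathbf h'\|_2^2\leqslant\sum_ja_j^2\lesssim\mathrm{SRF}^5\,\Phi(\delta)^2\,\|\mathbf Q\mathbf h\|_2^2.\tag{12}$$

**Error on the support.** The Fourier coefficients of $nW_n$ are non-negative, and they are at least $\frac12$ for $|k|<K$. Since $b\leqslant n$,
$$\|\mathbf Q\mathbf h'\|_2^2\leqslant\frac{2n}N\sum_{l,l'}h'_lh'_{l'}W_n\Big(\frac{l-l'}N\Big)\lesssim\frac nN\sum_{j,j'}\frac{a_ja_{j'}}{(1+b\rho(j/b,j'/b))^2}\lesssim\frac nN\sum_ja_j^2.$$
Because $L\leqslant K-1<n/2$, Lemma 1 gives
$$\|\mathbf h''\|_2^2\leqslant2\,\mathrm{SRF}\,\|\mathbf Q\mathbf h-\mathbf Q\mathbf h'\|_2^2\lesssim\mathrm{SRF}\,\|\mathbf Q\mathbf h\|_2^2+\sum_ja_j^2.$$
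Combining this with (12) and $\Phi\gtrsim1$ proves (a). $\square$

### 3.1. Comparison with Theorem 1 and Related Bounds

- For the class of Theorem 1 we have $\delta>\frac12$, so both (a) and (b) apply. For all $3\leqslant n<N$,
$$MC(\mathbf Q,\Delta^+_{sep},\mathbb R_+^N,2)\asymp(N/n)^{5/2}.$$
When $N\geqslant2n$, the bound (3) is larger by a factor of order $n$.

- Theorem 1 of [10], applied with noise $\mathbf Q\mathbf h$, gives $\|\mathbf h\|_1\lesssim\mathrm{SRF}^2\|\mathbf Q\mathbf h\|_1$ for $n>256$ and separation $3.74/(n-1)$. Passing to $l_2$ yields $MC_d\lesssim\sqrt n\,\mathrm{SRF}^{5/2}$, which still loses a factor $\sqrt n$. It is noted in [11] that the construction of [3] would lower $3.74$ to $2.52$. Part (a) reaches the exact threshold.

- At the Rayleigh separation $d/N=2/(n-1)$ we have $\delta=1/K$. For $N\geqslant n\log n$, this gives
$$MC_d\asymp\frac{N^{5/2}}{\sqrt n\,\log^{3/2}n}.$$

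- Equispaced sources are far from the worst case. Suppose that $d$ divides $N$, that $0<\delta\leqslant\frac12$, and that the support lies in $S=d\mathbb Z$. The proof then works with $F_j(z)=1-z^L$ and with $\Gamma$ replaced by 1. For these signals it gives $\delta^{-1/2}$ in place of $\Phi(\delta)$.

### 3.2. Consequences for Specific Algorithms

The following programs were analyzed in [14]:
$$\begin{aligned}&\text{find }\mathbf z\geqslant\mathbf 0\ \text{ s.t. }\ \|\mathbf y-\mathbf Q\mathbf z\|_2\leqslant\epsilon&&(\textbf{Algo-F})\\&\min\|\mathbf z\|_1\ \text{ s.t. }\ \|\mathbf y-\mathbf Q\mathbf z\|_2\leqslant\epsilon,\ \mathbf z\geqslant\mathbf 0&&(\textbf{Algo-}l_1)\\&\min\|\mathbf y-\mathbf Q\mathbf z\|_2\ \text{ s.t. }\ \mathbf z\geqslant\mathbf 0&&(\textbf{Algo-}l_2)\end{aligned}$$

**Corollary 1.** *Let $\delta>0$, $\mathbf x^\star\in\Delta_d^+$ and $\|\mathbf w\|_2\leqslant\epsilon$. Every solution of any of these programs has $l_2$ error at most $2C_1\epsilon\,\mathrm{SRF}^{5/2}\Phi(\delta)$. Under the hypotheses of Theorem 3(b), this order is attained by some signal, noise and solution, for both (Algo-F) and (Algo-$l_2$).*

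*Proof.* All solutions are admissible, so (2) applies. For the converse, take a pair whose ratio in Definition 2 is at least $MC_d/2$. Scale it so that $\mathbf w=\mathbf Q(\mathbf x^\#-\mathbf x^\star)$ has norm $\epsilon$. Then $\mathbf y=\mathbf Q\mathbf x^\#$, so $\mathbf x^\#$ solves both programs. $\square$

The converse does not exclude smaller errors for estimators that also enforce separation.

## 4. WORST-CASE SIGNALS

This section constructs the signals behind parts (b) and (c). Like the finite-difference examples of [1, 10], they rely on cancellation between alternating spikes. We use the classical divided-difference weights.

**Lemma 2.** *Let $X\subset\{0,\dots,N-1\}$ have $2P$ elements. Put*
$$v_x=\prod_{x'\in X\setminus\{x\}}\frac1{\sin(\pi(x-x')/N)}\qquad(x\in X),$$
*and $v_x=0$ elsewhere. Then the signs of $\mathbf v$ alternate along $X$, and $\hat v_k=0$ for $|k|<P$.*

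*Proof.* The alternation follows by counting negative factors. With $z_x=e(x/N)$, we have $\prod_{x'\ne x}(z_x-z_{x'})=Cz_x^{P-1}/v_x$, where $C\neq0$ does not depend on $x$. Lagrange interpolation gives $\sum_xz_x^j/\prod_{x'\ne x}(z_x-z_{x'})=0$ for $0\leqslant j\leqslant2P-2$, which is the second claim. $\square$

*Proof of Theorem 3(c).* Here $Kd\leqslant N$. Since also $2K\leqslant N$, we may assume $d\geqslant2$. Apply Lemma 2 to $S\cup(S+1)$, where $S=\{0,d,\dots,(K-1)d\}$. The positive and negative parts of $\mathbf v$ are distinct members of $\Delta_d^+$ with the same measurements. $\square$

*Proof of Theorem 3(b).* First let $\mathbf x^\star$ be a spike of height 2 at index 0, and let $\mathbf x^\#$ have unit spikes at $\pm1$. Their difference satisfies $\|\mathbf h\|_2^2=6$ and $|\hat h_k|\leqslant(\pi n/N)^2$ for $|k|<K$. Hence
$$MC_d\geqslant\sqrt6\,\pi^{-2}\,\mathrm{SRF}^{5/2}.$$
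We may therefore assume that $R\triangleq1/\delta$ exceeds a large absolute constant.

Put $L=N/d$ and $m=K-L=\delta K$; these need not be integers now. The hypotheses give
$$m\geqslant1,\qquad L\geqslant K/2\geqslant R/2,\qquad d\geqslant\mathrm{SRF}\geqslant\log R.$$

**Step 1: The support.** Define
$$a=\Big\lceil\frac d{\log R}\Big\rceil,\qquad\eta=\frac ad,\qquad s=\Big\lfloor\frac{\eta R}{40}\Big\rfloor,\qquad\lambda=2(sd-a),\qquad B=\frac{dR}{16}.$$
Then $1\leqslant\eta\log R\leqslant2$ and $s\asymp R/\log R$. For large $R$ we also have $a+1\leqslant d/2$ and $2d\leqslant\lambda\leqslant B\leqslant N/8$.

We work on the circle $\mathbb R/N\mathbb Z$, where $|x|$ denotes the distance to 0. Let $p=\lfloor(N-4B)/\lambda\rfloor$ and $y_0=(N-p\lambda)/2$, which is an integer in $[2B,3B]$. The set
$$Y=\{y_0+i\lambda:0\leqslant i\leqslant p\}$$
cuts the circle into one long segment $[-y_0,y_0]$ and $p$ short segments of length $\lambda$.

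In a segment with midpoint $o$ and half-length $\ell$, let $j=\lfloor(\ell+a)/d\rfloor$. Thus $j=s$ in a short segment. Place
$$o+id\quad(|i|<j)\ \text{ in }S,\qquad\qquad o\pm(id+1)\quad(0\leqslant i<j)\ \text{ in }S'.$$
All these points are integers. Points of $S$ are at distance at least $d-a\geqslant d/2$ from $Y$, so $S$ is $d$-separated. The points of $S'$ alternate with those of $S\cup Y$.

Let $X=S\cup S'\cup Y$ and $|X|=2P$. Counting one endpoint, each segment holds $4j$ points of $X$. Since $L=2y_0/d+2ps-2p\eta$, we get $P\geqslant L+2p\eta-2$. Also $p\geqslant N/(4\lambda)\geqslant L/(8s)$, so $2p\eta\geqslant10L/R\geqslant5m$. Therefore
$$P\geqslant K+m.\tag{13}$$
Let $\mathbf v$ be the vector of Lemma 2, with its overall sign chosen to make it negative on $S\cup Y$. We will show that it is much smaller on $Y$ than at $0\in S$.

**Step 2: Reduction to counting.** Put $\gamma=4s/\lambda=2/d+O(1/B)$. A half-open short segment holds exactly $\gamma\lambda$ points of $X$. An arc $I$ within one segment has length $O(B)$, so it holds $2|I|/d+O(1)=\gamma|I|+O(1)$ points. Hence every arc, including the whole circle, holds $\gamma|I|+O(1)$ points. It follows that
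$$\#(X\cap I)=\frac{2P}N|I|+O(1),\qquad\frac{2P}N=\frac2d+O(1/B).\tag{14}$$

For $x\in X$, let $\nu_x(u)$ count the other points of $X$ within distance $u$ of $x$. Then
$$\log|v_x|=\int_0^{N/2}\nu_x(u)\,\frac\pi N\cot\frac{\pi u}N\,du.$$
By (14), there is an $N$-periodic function $D=O(1)$ such that, for almost every $u\in(0,N/2)$,
$$\nu_x(u)-4Pu/N=D(x+u)-D(x-u)-1.$$
On this interval, $\frac\pi N\cot\frac{\pi u}N=\frac1u+O(\frac1N)$. So, with $C_X$ independent of $x$,
$$\log|v_x|=C_X+\int_0^{N/2}\Big(\nu_x(u)-\frac{4Pu}N\Big)\frac{du}u+O(1).$$

The function $u^{-1}\mathbf 1_{[B,N/2]}(u)$ differs from its translate by $\pm|x|$ by at most $2\log(1+|x|/B)$ in $L^1(\mathbb R)$. The contributions of $u\geqslant B$ for $x$ and for $0$ therefore differ by $O(\log(1+|x|/B))$. Using (14) for $u\leqslant B$, we obtain
$$\log\Big|\frac{v_x}{v_0}\Big|=E(x)-E(0)+O\Big(1+\log\Big(1+\frac{|x|}B\Big)\Big),\qquad E(x)\triangleq\int_0^B\Big(\nu_x(u)-\frac{4u}d\Big)\frac{du}u.\tag{15}$$

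We evaluate $E$ with the following consequence of integration by parts. If $\chi=O(1)$ has period $T$ and mean $\bar\chi$, and if $T\lesssim\alpha\leqslant\alpha'$, then
$$\int_\alpha^{\alpha'}\chi(u)\,\frac{du}u=\bar\chi\log\frac{\alpha'}\alpha+O(1).\tag{16}$$

**Step 3: The origin.** We have $\nu_0(u)=0$ for $u<1$, and
$$\nu_0(u)=2\lfloor u/d\rfloor+2\lfloor(u-1)/d\rfloor+2\qquad(1\leqslant u\leqslant B).$$
The range $u<d$ contributes $2\log d+O(1)$ to $E(0)$. Beyond it, $\nu_0(u)-4u/d$ has period $d$ and mean $-2/d$. Since $d\geqslant\log R$, (16) gives
$$E(0)=2\log d+O(1).\tag{17}$$

**Step 4: The points of $Y$.** Walk from $y\in Y$ in one fixed direction, and let $\nu(u)$ count the points of $X$ met at distances in $(0,u]$. We claim that
$$\int_0^B\Big(\nu(u)-\frac{2u}d\Big)\frac{du}u\leqslant-\log\frac\lambda d-\frac12\log\frac B\lambda+O(1).\tag{18}$$
Let
$$\chi(u)=\Big\lfloor\frac{u+a}d\Big\rfloor+\Big\lfloor\frac{u+a+1}d\Big\rfloor-\frac{2u}d.$$
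This function is bounded, has period $d$, and equals $-2u/d$ on $[0,d/2)$. Its mean is $-1+(2a+1)/d=-1+O(1/\log R)$. When (16) is applied within $[d/2,B]$, this mean may be replaced by $-1$.

Let $u_1$ be the distance at which the walk enters the long segment. It is a multiple of $\lambda$. For $u_1\leqslant u\leqslant B$, the construction gives
$$\nu(u)-2u/d\leqslant(\gamma-2/d)u_1+\chi(u-u_1)\leqslant O(u/B)+\chi(u-u_1).\tag{19}$$
If $u_1=0$, the integral in (18) is therefore at most $-\log(B/d)+O(1)$, which suffices. Otherwise put $u_2=\min\{u_1,B\}\geqslant\lambda$ and split the integral into three parts.

- On $[0,\lambda/2)$ we have $\nu(u)-2u/d=\chi(u)$, and on $[\lambda/2,\lambda]$ this difference is bounded. So $[0,\lambda]$ contributes $-\log(\lambda/d)+O(1)$.

- On $[0,u_2]$, the function $\nu(u)-\gamma u$ is bounded and $\lambda$-periodic. The symmetry of a short segment gives $\nu(u)+\nu(\lambda-u)=4s-1$ for almost every $u\in(0,\lambda)$, so its mean is $-\frac12$. As $\gamma-2/d=O(1/B)$, the range $[\lambda,u_2]$ contributes $-\frac12\log(u_2/\lambda)+O(1)$.

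- By (19), the range $[u_2,B]$ contributes at most $-\log(B/u_2)+O(1)$.

Adding these proves (18). We now sum over both directions and use $\lambda/d\asymp s$ and $B/\lambda\asymp R/s$. This gives $E(y)\leqslant-\log(sR)+O(1)$. By (15) and (17), there is an absolute integer $M\geqslant1$ such that
$$|v_y|\lesssim\frac{|v_0|}{d^2sR}\Big(1+\frac{|y|}B\Big)^M\qquad(y\in Y).\tag{20}$$

**Step 5: The two signals.** Let $b=\lfloor m/M\rfloor+1$ and $\tilde v_x=v_x\,W_b(x/N)^M$. The window $W_b^M$ is non-negative and has degree at most $m$. By (13) and Lemma 2, $\mathbf Q\tilde{\mathbf v}=\mathbf 0$. Also $\tilde v_0=v_0$.

We have $b/N\geqslant\delta/(Md)\gtrsim1/B$, and the points of $Y$ are at least $\lambda$ apart. Writing $\tilde{\mathbf v}_Y$ for the restriction to $Y$, we deduce from (11) and (20) that
$$\|\tilde{\mathbf v}_Y\|_2^2\lesssim\frac{v_0^2}{d^4s^2R^2}\sum_{y\in Y}\Big(1+\frac{|y|}B\Big)^{-2}\lesssim\frac{v_0^2}{d^4s^2R^2}\cdot\frac B\lambda\lesssim\frac{v_0^2}{d^4s^3R}.$$

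Take $\mathbf x^\star=-\tilde{\mathbf v}_S\in\Delta_d^+$ and $\mathbf x^\#=\tilde{\mathbf v}_{S'}\geqslant\mathbf 0$. Their difference $\mathbf h=\mathbf x^\#-\mathbf x^\star$ satisfies $\|\mathbf h\|_2\geqslant|v_0|$ and $\mathbf Q\mathbf h=-\mathbf Q\tilde{\mathbf v}_Y$. Since $Y$ is $d$-separated, Lemma 1 gives $\|\mathbf Q\mathbf h\|_2^2\leqslant2\|\tilde{\mathbf v}_Y\|_2^2/\mathrm{SRF}$. We conclude that
$$MC_d^2\gtrsim\mathrm{SRF}\cdot d^4s^3R\gtrsim\mathrm{SRF}^5\,\frac{R^4}{\log^3R}\gtrsim\mathrm{SRF}^5\,\Phi(\delta)^2.\qquad\square$$

## 5. CONCLUSION

We bounded the Modulus of Continuity for positive super-resolution by a constant multiple of $\mathrm{SRF}^{5/2}\delta^{-2}\log^{-3/2}(e/\delta)$ at every separation for which it is finite. The bound applies to all admissible non-negative estimates, and explicit signals show that its order cannot be improved. Two ranges are not covered by the matching lower bound: separations strictly between $2/(n+1)$ and $2/(n-1)$, and coarse grids with $\mathrm{SRF}<\log(1/\delta)$. The upper bound holds in both, but we do not claim that it is sharp there.
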